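# Continuous Symmetrization with Sublinearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box predictor can be made invariant to a group by calling it on transformed copies of its input. For $n$ points in $\mathbb R^d$ under permutations, a single call cannot preserve continuity, and the standard remedy, weighted frame averaging, needs more than $n/2$ calls. It was unknown whether a linear number of calls is inherent to continuous symmetrization. We first show that it is inherent for deterministic procedures: even adaptive and nonlinear ones need $(1-o(1))(d-1)n$ calls, which is sharp on clouds of distinct points. We then show that randomness removes this barrier. We construct a fixed, continuous and exactly invariant symmetrization whose exact value is computed with $O((dn)^{0.754})$ expected calls, for every predictor and every input. On distinct points it reproduces every continuous invariant function. On all clouds, and more generally for every compact linear group, it reproduces every invariant function with a prescribed Lipschitz bound. We also prove that $\Omega(\sqrt{dn})$ expected calls are necessary for permutations.

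## 1 Introduction

Many targets in machine learning do not change when their input is permuted or rotated. Such a symmetry can be built into the architecture, or imposed on an arbitrary *backbone* $f$ from the outside. The second approach applies to any model, and its cost is the number of calls to $f$. Group averaging makes one call per group element. Canonicalization makes a single call, on a representative of the orbit (Kaba et al., 2023). Frame averaging lies between the two (Puny et al., 2022).

The cheap options can turn a continuous backbone into a discontinuous predictor. Dym, Lawrence and Siegel (2024) proved that for $n$ points in $\mathbb R^d$ with $d\ge2$, the only unweighted frame that preserves continuity contains all $n!$ permutations. They introduced *weighted frames*, which average $f$ over a few orbit points with input-dependent weights, and placed their optimal size between $n/2$ and $n^{2(d-1)}$.

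A weighted frame is a special kind of procedure: it chooses all its queries in advance and combines the answers linearly. These bounds therefore leave open how many calls continuous symmetrization requires, and in particular whether the number must be linear in $n$. Sampling a few terms of an average (Murphy et al., 2019; Kim et al., 2023) does not answer the question, since it only estimates the symmetrized value.

We show that adaptivity and nonlinearity alone do not help, but that they do when combined with randomness. Our algorithm, MiMoSA (Min–Max Symmetrization Algorithm), replaces the average by the value of a game tree. Its random choices only decide which calls are skipped and never affect the output.

**Theorem 1** (Theorems 3 and 4, informal). *Continuous permutation symmetrization of $n$ points in $\mathbb R^d$ needs $(1-o(1))(d-1)n$ calls with any deterministic algorithm. It can be done, with no probability of error, using $O((dn)^{0.754})$ expected calls.*

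Section 2 defines the model. Section 3 gives the deterministic lower bound, and Section 4 the algorithm. Section 5 bounds what randomness can achieve. The optimal randomized exponent is not determined here: it lies between $1/2$ and $0.754$.

### 1.1 Additional related work

Pozdnyakov and Ceriotti (2023) built smooth weighted frames for rotations. Recent work studies approximation rates of frames (Siegel et al., 2026) and generalization under canonicalization (Sverdlov et al., 2026). On free orbits, the size of a weighted frame is an instance of the distributional, or analog, sectional category (Dranishnikov and Jauhari, 2024; Knudsen and Weinberger, 2024). This invariant concerns measures on the fibers of a map, so it does not cover adaptive queries.

Kahn, Saks and Sturtevant (1984) bounded decision trees for monotone Boolean functions by topological means. Our Lemma 1 is an analogue for real queries that needs no monotonicity. Lower bounds from the cohomology of configuration spaces go back to Smale (1987). Section 5 uses the influence inequalities of O'Donnell, Saks, Schramm and Servedio (2005) and O'Donnell and Servedio (2007), which the former paper combined in the same way for transitive monotone functions.

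Randomized evaluation of game trees is due to Snir (1985) and to Saks and Wigderson (1986), who found the exponent $0.7537\ldots$ The step from threshold tests to exact values follows Pearl (1980) and Chan (1999). Our part is to express continuous symmetrization as such a game. Section 4.1 uses the stratification of Fox and Neuwirth (1962), and Section 4.2 uses shifted grids as in Ostrand (1965). The latter section also fixes an order in advance so that a permutation indexed by one uniform variable varies continuously, a device found in the ordered Birkhoff decomposition of Sentenac, Boursier and Perchet (2021).

## 2 Symmetrization model

A compact group $G$ acts orthogonally on a Euclidean space $V$, and $\Omega\subseteq V$ is an invariant open set. Our main case is $G=S_n$ permuting the columns of $V=\mathbb R^{d\times n}$, with $d,n\ge2$. The domain is then either $V$ or the set $\Omega_{\rm dist}$ of clouds with distinct columns. Backbones are real-valued functions $f\in C(V)$.

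A **symmetrizer** on $\Omega$ is a map $A:C(V)\to C(\Omega)$, not necessarily linear, with three properties.

- **(S1)** $Af$ is $G$-invariant.
- **(S2)** If $f_k\to f$ locally uniformly and $x_k\to x$ in $\Omega$, then $Af_k(x_k)\to Af(x)$.
- **(S3)** $Ah=h$ on $\Omega$ for every invariant $1$-Lipschitz $h$.

The constant $1$ is a normalization, since $f\mapsto L\,A(f/L)$ fixes the invariant $L$-Lipschitz functions.

A symmetrizer is a **mean** if $f\le f'$ implies $Af\le Af'$, and if $A(f+h)=Af+h$ for every invariant $h\in C(V)$. A mean fixes all continuous invariant functions. Weighted frames that preserve continuity are linear means.

An algorithm for $A$ receives $x$, queries $f$ adaptively at arbitrary points of $V$, and returns $Af(x)$. The **cost** of a deterministic algorithm is its largest number of queries over all $(f,x)$. A randomized algorithm also draws a seed and must return $Af(x)$ *for every seed*. It is measurable in the seed and the answers, and its cost is the supremum over $(f,x)$ of its expected number of queries.

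**Theorem 2** (Dym et al., 2024). *For $S_n$ on $\mathbb R^{d\times n}$, the smallest weighted frame that preserves continuity has size $N$ with $n/2<N\le n^{2(d-1)}$. On $\Omega_{\rm dist}$, size $d(n-1)$ suffices. For $SO(d)$, size $(d-1)!\binom n{d-1}$ suffices.*

Table 1 collects our results for $S_n$. Asymptotic lower bounds throughout are for $n\to\infty$ with $\log d=o(\sqrt n)$.

| Domain and class | Deterministic cost | Randomized, lower bound | Randomized, upper bound |
|---|---|---|---|
| $\Omega_{\rm dist}$, all symmetrizers | $(1+o(1))(d-1)n$ | $\Omega((dn)^{1/2})$ | $O((dn)^{0.754})$ |
| $\Omega_{\rm dist}$, means | $(1+o(1))(d-1)n$ | $\Omega((dn)^{2/3})$ | $O((dn)^{0.754})$ |
| $\mathbb R^{d\times n}$, all symmetrizers | $\Theta(dn)$ | $\Omega((dn)^{1/2})$ | $O((dn)^{0.754})$ |
| $\mathbb R^{d\times n}$, means | $\Theta(dn)$ | $n/4$ | $d(n-1)$ |

*Table 1: Optimal number of backbone calls.*

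## 3 The case for randomized evaluation

An adaptive algorithm can make its output depend on far more values than it reads in any one run. Bounds on the support of a frame therefore do not apply to it. It nevertheless gains nothing at leading order. Define
$$N_0=(d-1)\big(n-7\sqrt n\,\log_2(dn)\big)_+ .$$

**Theorem 3.** *Every deterministic algorithm for a symmetrizer on $\Omega_{\rm dist}$ or on $\mathbb R^{d\times n}$ has cost at least $N_0$.*

The proof rests on the following lemma. Let $\Sigma_N$ denote the set of vectors with at most $N$ nonzero coordinates, and let $\check H^*$ denote Čech cohomology over a field.

**Lemma 1.** *Let $J$ be finite and let $E\subseteq[0,1]^J$ be closed. Suppose that a deterministic adaptive algorithm decides membership in $E$ by reading at most $N$ coordinates. Then for every $N'\ge N$, the restriction $\check H^*(E)\to\check H^*(E\cap\Sigma_{N'})$ is bijective.*

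*Sketch of proof of Theorem 3.* Place a bump of height proportional to $v_g\in[0,1]$ at each point $g^{-1}X$ of an orbit. Let $F(X,v)$ be the rescaled output on this backbone, so that $F(X,0)=0$ and $F(X,\mathbf 1)=1$. The set $\{F\ge1/2\}$ contains a copy of the input space, at $v=\mathbf 1$. By Lemma 1, its cohomology is carried by its $N$-sparse part. On that part, $v$ is a nonzero, sparse and equivariant weight vector, and the cohomology of configuration spaces forbids such a vector when $N<N_0$. Appendix C gives the full proof. ∎

## 4 A sublinear algorithm

This section constructs MiMoSA, with proofs in Appendix B. The construction starts from a family of imperfect canonicalizations, each carrying a penalty.

**Definition 1.** An **atlas** on $\Omega$ is a family of $M$ *charts* $(c_j,\varepsilon_j)$ such that:

- the penalties $\varepsilon_j:\Omega\to[0,\infty]$ are continuous and invariant, and $\min_j\varepsilon_j\equiv0$;
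- the maps $c_j:\{\varepsilon_j<\infty\}\to V$ are continuous, invariant, and bounded on bounded sets.

A function $h$ is **compatible** with the atlas if $|h(c_j(x))-h(x)|\le\varepsilon_j(x)$ whenever $\varepsilon_j(x)<\infty$.

**The game.** Take a complete binary tree of height $\lceil\log_2M\rceil$, and label its leaves by charts so that every chart appears. Nodes of odd height are *min nodes*, and the other internal nodes are *max nodes*. Let $\varepsilon_u(x)$ be the smallest penalty of a leaf below $u$. For each node with $\varepsilon_u(x)<\infty$, define
$$\Phi_u=\begin{cases}f(c_j(x))&\text{if $u$ is a leaf labeled }j,\\ \min_w\big[\Phi_w+(\varepsilon_w-\varepsilon_u)\big]&\text{if $u$ is a min node},\\ \max_w\big[\Phi_w-(\varepsilon_w-\varepsilon_u)\big]&\text{if $u$ is a max node}.\end{cases}\tag{1}$$
Here $w$ ranges over the children of $u$ with finite penalty. We set $Af(x)=\Phi_{\rm root}$. Each player thus pays for moving toward worse charts.

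**Lemma 2.** *The operator $A$ satisfies (S1) and (S2). For every compatible $h$ and every $f$,*
$$|Af(x)-h(x)|\le\max_{j:\,\varepsilon_j(x)<\infty}|(f-h)(c_j(x))| .$$
*In particular $Ah=h$. If every $c_j(x)$ lies in the orbit of $x$, then $A$ is a mean.*

Compatibility is asked only of the target $h$. Any backbone that approximates such a target uniformly remains as accurate after symmetrization.

**Evaluation.** Push the offsets in (1) down to the leaves. Then $Af(x)$ is the value of an ordinary min–max tree, in which the payoff of a leaf is $f(c_j(x))$ plus a number that does not depend on $f$. All leaves below an omitted child get payoff $+\infty$ if its parent is a min node, and $-\infty$ otherwise. Reading a payoff takes at most one call.

```
Algorithm 1: MiMoSA returns Value(root)

Value(u):
  if u is a leaf: return its payoff
  draw the children (w, w') of u in uniformly random order
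  θ ← Value(w)
  if u is a max node and     Test(w', "> θ"): return Value(w')
  if u is a min node and not Test(w', "≥ θ"): return Value(w')
  return θ

Test(u, condition):
  if u is a leaf: return whether its payoff satisfies the condition
  draw the children (w, w') of u in uniformly random order
  b ← Test(w, condition)
  if (u is a max node and b) or (u is a min node and not b): return b
  return Test(w', condition)
```

Let $\lambda=(1+\sqrt{33})/4$ and $\alpha=\log_2\lambda<0.754$.

**Lemma 3.** *Algorithm 1 always returns $Af(x)$, and makes at most $11M^\alpha$ calls in expectation.*

It remains to construct atlases with $O(dn)$ charts.

### 4.1 Choice of an atlas for distinct points

For $X\in\Omega_{\rm dist}$, let $\kappa_a(X)$ be the number of distinct columns in the first $a$ rows of $X$. The sum $\kappa=\kappa_1+\dots+\kappa_{d-1}$ takes at most $(d-1)(n-1)+1$ values. For each such value $k$ and each $\sigma\in S_n$, let
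$$S_{k,\sigma}=\{X\in\Omega_{\rm dist}:\kappa(X)=k\text{ and }\sigma X\text{ is sorted lexicographically}\}.$$
Let $w_k(X)$ be the second smallest of the distances $(\operatorname{dist}(X,S_{k,\sigma}))_\sigma$ minus the smallest. Set $\varepsilon_k=\log(\max_lw_l/w_k)$. Where $w_k(X)>0$, set $c_k(X)=\sigma X$ for the nearest $S_{k,\sigma}$.

**Lemma 4.** *These charts form an atlas on $\Omega_{\rm dist}$.*

### 4.2 Choice of an atlas for all clouds

No continuous choice of representative exists around a cloud with coincident points. We therefore sort by coarse features first, and erase the fine features whose order is about to change.

Let $m=d(n-1)$, and fix an order on the pairs $i=(a,r)\in[d]\times[n-1]$. The *gap* $t_i(X)$ is the difference between the $r$-th and $(r+1)$-th largest entries of row $a$. When $t_i>0$, let $U_i\in\{0,1\}^{d\times n}$ mark the $r$ largest entries of that row. Then
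$$X=X_{\min}+\sum_{i:\,t_i>0}t_iU_i,$$
where each row of $X_{\min}$ is constant and equal to the minimum of that row of $X$.

Given a shift $\omega\in\mathbb R$, the *level* of a positive gap is $\lfloor\log_2t_i-\omega\rfloor$. The gap is *critical* if $\log_2t_i-\omega$ is an integer. List the positive gaps by decreasing level, breaking ties by the fixed order. Each column gets a bit string that records, in this order, which $U_i$ mark it. Sort the columns lexicographically by these strings, and let $U_i^\omega$ be $U_i$ after sorting. The matrices $U_i^\omega$ are invariant functions of $X$, and
$$\operatorname{sort}_\omega(X)=X_{\min}+\sum_it_iU_i^\omega$$
belongs to the orbit of $X$.

**Lemma 5.** *Suppose that $t_i(X)$ is positive and exceeds twice every critical gap of $X$. Then the ordered list of the matrices $U_{i'}$, up to and including $U_i$, is constant near $X$. So is $U_i^\omega$.*

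Now take $M=m+1$ shifts $\omega_j=j/M$, and let $\psi(s)=(1-2M\operatorname{dist}(s,\mathbb Z))_+$. Define
$$b_j=\max_i\;t_i\,\psi(\log_2t_i-\omega_j),\tag{2}$$
$$c_j(X)=X_{\min}+\sum_i(t_i-2b_j)_+\,U_i^{\omega_j},\qquad\varepsilon_j=2m\sqrt n\;b_j,$$
where terms with $t_i=0$ are zero.

**Lemma 6.** *These charts form an atlas on $\mathbb R^{d\times n}$, and every invariant $1$-Lipschitz function is compatible with it.*

**Remark 1.** These charts take polynomially many real operations to compute. They also give an efficient alternative to Section 4.1, with $m+1$ charts. Let $\theta(X)$ be the smallest $\ell_\infty$ distance between two columns, divided by $n-1$. Any two columns are separated by a gap of size at least $\theta$. By Lemma 5, the sorting permutation for $\omega_j$ is then locally constant on $\{2b_j<\theta\}$. One may thus take $c_j=\operatorname{sort}_{\omega_j}$ and $\varepsilon_j=b_j/(\theta-2b_j)_+$ on $\Omega_{\rm dist}$.

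### 4.3 Cost guarantees

**Theorem 4.** *Let $S_n$ act on $\mathbb R^{d\times n}$.*

1. *On $\Omega_{\rm dist}$, there is a mean with randomized cost at most $11M^\alpha$ and deterministic cost at most $M$, where $M=(d-1)(n-1)+1$.*
2. *On $\mathbb R^{d\times n}$, there is a symmetrizer with randomized cost at most $11(dn)^\alpha$.*
3. *On $\mathbb R^{d\times n}$, there is a linear mean with deterministic cost at most $d(n-1)$.*

The deterministic bounds show that Theorem 3 is sharp on $\Omega_{\rm dist}$, and sharp up to a factor $d/(d-1)+o(1)$ on $\mathbb R^{d\times n}$. The randomized bounds are polynomially below Theorem 3. Appendix A extends item 2 to every compact group.

## 5 Limits of randomization

A cheap randomized algorithm can be converted into sparse equivariant weights at a polynomial loss. This yields the following bounds, proved in Appendix D.

**Theorem 5.** *Suppose that a symmetrizer on $\Omega_{\rm dist}$ or $\mathbb R^{d\times n}$ has a randomized algorithm of cost $R$. Then $R\ge(N_0/2)^{1/2}$. If it is a mean, then $R\ge(N_0/3)^{2/3}$. If it is linear, then $R\ge N_0$.*

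Sublinear cost therefore requires both randomness and nonlinearity. The next result shows that items 1 and 2 of Theorem 4 cannot be merged.

**Proposition 1.** *Every randomized algorithm for a mean on all of $\mathbb R^{d\times n}$ has cost greater than $n/4$.*

## 6 Conclusion

We determined the deterministic cost of continuous permutation symmetrization, and showed that randomized algorithms compute exact symmetrizations at a polynomially smaller cost. The best randomized exponent remains open. It lies in $[1/2,\alpha]$ in general, and in $[2/3,\alpha]$ for means on distinct points. Our guarantees are asymptotic counts of sequential calls to a scalar backbone, and the output is in general not differentiable. Sublinear algorithms for equivariant outputs are another open direction.

## A General version of Theorem 4

**Theorem 6.** *Let $G$ be a compact subgroup of $O(V)$ and let $m=\dim(V/G)\ge1$. There is a symmetrizer on $V$ with randomized cost at most $11(m+1)^\alpha$.*

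For $SO(d)$, $O(d)$ or $O(d)\times S_n$ acting on $\mathbb R^{d\times n}$, this is $O((dn)^{0.754})$ calls. The proof relies on a triangulation and gives no bound on the remaining computation.

*Proof.* Let $S$ be the unit sphere of $V$. By the equivariant triangulation theorem (Illman, 1983), $S/G$ has a finite triangulation with two properties:

- the quotient map has a continuous section over each closed simplex;
- over each open simplex $\tau^\circ$, it is equivariantly isomorphic to a projection $\tau^\circ\times G/H\to\tau^\circ$.

Maps $\tau^\circ\to G/H$ lift to $G$, because $\tau^\circ$ is contractible. Any two continuous sections over $\tau^\circ$ thus differ by a continuous map into $G$.

*Nested sections.* For each simplex with an ordering $\pi=(i_1,\dots,i_r)$ of its vertices, we build a continuous section $s_\pi$ over the closed simplex that extends $s'=s_{(i_1,\dots,i_{r-1})}$. For $r=1$, choose any point of the orbit.

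For $r>1$, let $s$ be any continuous section over the simplex, and let $B$ be the face on which $s'$ is defined. Write $s'=\gamma s$ on the relative interior of $B$, with $\gamma$ continuous into $G$. Let $\Pi$ be the affine retraction onto $B$ that sends $i_r$ to the barycenter of $B$. It maps every $y\notin B$ into the relative interior of $B$. Set $s_\pi=s'$ on $B$, and $s_\pi(y)=\gamma(\Pi y)s(y)$ elsewhere. For $y\notin B$,
$$\|s_\pi(y)-s'(\Pi y)\|=\|s(y)-s(\Pi y)\|.$$
The right side tends to $0$ as $y$ approaches $B$, so $s_\pi$ is continuous.

*The atlas.* For each vertex $i$, let $t_i(x)$ be $\|x\|$ times the $i$-th barycentric coordinate of the orbit $[x/\|x\|]$, with $t_i(0)=0$. These functions are continuous and invariant, and at most $m$ are positive at any point. Define $b_j$ by (2) with $M=m+1$. Each positive $t_i$ contributes to at most one $b_j$, so the closed sets $Z_j=\{b_j=0\}$ cover $V$.

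For $x\in Z_j\setminus\{0\}$, let $\pi(x)$ list the vertices with $t_i(x)>0$ by decreasing level for the shift $\omega_j$, breaking ties by a fixed order. Set $c_j(x)=\|x\|\,s_{\pi(x)}([x/\|x\|])$ and $c_j(0)=0$. No $t_i(x)$ is critical, so $\pi(x')$ begins with $\pi(x)$ for all $x'\in Z_j$ near $x$. The finitely many sections $s_{\pi(x')}$ are continuous and agree at $[x/\|x\|]$. Since also $\|c_j(x)\|=\|x\|$, the map $c_j$ is continuous on $Z_j$.

Extend $c_j$ to a continuous invariant map on $V$, by Tietze's theorem on $V/G$. Set $\varepsilon_j(x)=\operatorname{dist}(c_j(x),Gx)$, which vanishes on $Z_j$. This is an atlas, and every invariant $1$-Lipschitz function is compatible with it. Lemmas 2 and 3 conclude the proof. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 2

All quantities in (1) are invariant, which gives (S1). Every internal node $u$ has a child with $\varepsilon_w=\varepsilon_u$, and all offsets $\varepsilon_w-\varepsilon_u$ are nonnegative. By induction, $\Phi_u$ lies between the smallest and the largest of the defined leaf values below $u$.

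We prove by induction that $\Phi_u$ is continuous in $(f,x)$ on $\{\varepsilon_u<\infty\}$. This is clear for leaves. Let $(f_k,x_k)\to(f,x)$ with $\varepsilon_u(x)<\infty$. The term of a child with $\varepsilon_w(x)<\infty$ converges, and there is at least one such child. A child with $\varepsilon_w(x)=\infty$ is either omitted at $x_k$, or has a bounded value $\Phi_w$ and an offset tending to infinity. For large $k$ it does not affect $\Phi_u$. This gives (S2), since $\varepsilon_{\rm root}\equiv0$.

For a compatible backbone $f=h$, we claim that $|\Phi_u-h(x)|\le\varepsilon_u$. This holds at the leaves. At a min node, every term is at least
$$h(x)-\varepsilon_w+(\varepsilon_w-\varepsilon_u)=h(x)-\varepsilon_u,$$
and the term with $\varepsilon_w=\varepsilon_u$ is at most $h(x)+\varepsilon_u$. Max nodes are symmetric. At the root we obtain $Ah=h$.

Finally, $\Phi_{\rm root}$ is nondecreasing in the leaf values and commutes with adding the same constant to all of them. It is therefore $1$-Lipschitz in these values for the sup norm, which gives the stated inequality. If the charts stay in the orbit, then every invariant $h$ is compatible, and adding $h$ to $f$ adds $h(x)$ to every leaf. Hence $A$ is a mean. ∎

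### B.2 Proof of Lemma 3

For either type of condition, `Test` evaluates an OR at max nodes and an AND at min nodes. `Value` evaluates the second child exactly when that child is strictly better than the first. Both routines are thus always correct.

Call the answer of `Test` *hard* if it is "false" at a max node or "true" at a min node, and *easy* otherwise. Let $T^{\rm h}_r$ and $T^{\rm e}_r$ be the largest expected costs at height $r$ in these two cases, with $T_0^{\rm h}=T_0^{\rm e}=1$.

If the answer is hard, both children have easy answers. If it is easy, some child has a hard answer, and finding such a child ends the test. An easy child is then examined with probability at most $1/2$. Hence
$$T^{\rm h}_r\le2T^{\rm e}_{r-1},\qquad T^{\rm e}_r\le T^{\rm h}_{r-1}+\tfrac12T^{\rm e}_{r-1}.$$
Since $\lambda^2=2+\lambda/2$ and $\lambda<2$, induction gives $T^{\rm e}_r\le\lambda^r$ and $T^{\rm h}_r\le2\lambda^{r-1}$. Both are at most $2\lambda^{r-1}$.

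In `Value`, the second child is strictly better with probability at most $1/2$. The largest expected cost at height $r$ therefore satisfies
$$W_r\le\tfrac32W_{r-1}+2\lambda^{r-2},\qquad W_0=1.$$
Using $\lambda^2-\frac32\lambda=2-\lambda$, induction gives $W_r\le\frac2{2-\lambda}\lambda^r$. For $r=\lceil\log_2M\rceil$ this is at most $\frac{2\lambda}{2-\lambda}M^\alpha\le11M^\alpha$. ∎

### B.3 Proof of Lemma 4

Let $X\in S_{k,\sigma}$ and let $X'$ be close to $X$. Strict inequalities between entries of $X$ persist in $X'$, so $\kappa_a(X')\ge\kappa_a(X)$ for every $a$. If $\kappa(X')=k$, equality holds for all $a\le d-1$. Two columns that agree on their first $a\le d-1$ rows in $X$ then also agree there in $X'$. Consequently, any two columns first differ in the same row and with the same sign in both clouds, and $X'\in S_{k,\sigma}$. So $X$ is at positive distance from every other $S_{k,\sigma'}$, and $w_k(X)>0$.

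The functions $w_k$ are continuous. They are invariant because $gS_{k,\sigma}=S_{k,\sigma g^{-1}}$, and this identity also makes $c_k$ invariant. On $\{w_k>0\}$ the nearest set is unique and locally constant, so $c_k$ is continuous. Since $\max_lw_l>0$ everywhere, the penalties are continuous into $[0,\infty]$ and their minimum is $0$. ∎

### B.4 Proof of Lemma 5

Near $X$, the matrices $U_{i'}$ of the positive gaps of $X$ are constant. So are the levels of its positive non-critical gaps, which include $i$. A gap that is zero or critical at $X$ stays below $t_i/2$ near $X$. Whenever it is positive, it has a strictly smaller level than $i$ and comes later in the list. The list up to $i$ is therefore constant.

Sorting strings lexicographically also sorts their prefixes. Hence $U_i^\omega$ depends only on this part of the list. ∎

### B.5 Proof of Lemma 6

The gaps are continuous and invariant, and $\psi$ is continuous and bounded, so each $b_j$ is continuous and invariant. The sets $\{s:\psi(s-\omega_j)>0\}$ are pairwise disjoint. Each of the $m$ gaps thus contributes to at most one of the $m+1$ functions $b_j$, and $\min_jb_j=0$.

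Consider the term $(t_i-2b_j)_+U_i^{\omega_j}$ at a cloud $X$. Every critical gap is at most $b_j$. If $t_i>2b_j$, Lemma 5 shows that the matrix is locally constant. Otherwise the coefficient vanishes at $X$ and the matrix is bounded. The term is continuous at $X$ in both cases, so $c_j$ is continuous.

Finally, $\|U_i\|\le\sqrt n$ gives $\|c_j(X)-\operatorname{sort}_{\omega_j}(X)\|\le2b_jm\sqrt n=\varepsilon_j$. Compatibility follows because $\operatorname{sort}_{\omega_j}(X)$ lies in the orbit of $X$. ∎

### B.6 Proof of Theorem 4

Items 1 and 2 follow from Lemmas 2 and 3, with the atlases of Lemmas 4 and 6. The deterministic algorithm of item 1 queries every chart once.

For item 3, let $Af(X)=\int_0^1f(\operatorname{sort}_\omega(X))\,d\omega$. For fixed $X$, the integrand is $1$-periodic in $\omega$, and it changes only at shifts that make some gap critical. There are at most $m$ such shifts modulo $1$, so $m$ calls suffice. For every other shift, $\operatorname{sort}_\omega$ is continuous at $X$ by Lemma 5. Dominated convergence gives (S2). The other properties of a linear mean hold because $\operatorname{sort}_\omega$ is invariant and stays in the orbit. ∎

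## C Proofs of Section 3

We use four known facts about Čech cohomology over a field. For the first three, see Bredon (1997, Chapters II and IV).

- **(F1)** Let $Y'\subseteq Y$ be compact metrizable spaces, and let $Y\to B$ be a continuous map to a metrizable space, with fibers $Y_b$. If every restriction $\check H^*(Y_b)\to\check H^*(Y_b\cap Y')$ is bijective, so is $\check H^*(Y)\to\check H^*(Y')$. This follows from the Leray spectral sequence.
- **(F2)** If a metrizable space is a finite union of subsets $B_r$, and each class $\mu_r$ restricts to zero on $B_r$, then $\prod_r\mu_r=0$. This follows from the tautness of subsets of metrizable spaces.
- **(F3)** The cohomology of a metrizable space vanishes above its covering dimension.
- **(F4)** Let $p$ be an odd prime and $d\ge2$. Let $\mathbb Z/p$ act cyclically on the space $\mathrm{Conf}$ of $p$-tuples of distinct points of $\mathbb R^d$. The kernel of $H^*(B\mathbb Z/p;\mathbb F_p)\to H^*(\mathrm{Conf}/(\mathbb Z/p);\mathbb F_p)$ consists exactly of the degrees above $(d-1)(p-1)$ (Cohen, 1976; Blagojević et al., 2015, Theorem 6.1).

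### C.1 Proof of Lemma 1

We use induction on $N$, and assume that no coordinate is read twice. If the algorithm reads nothing, then $E$ is empty or is the whole cube. In the second case, both $E$ and $E\cap\Sigma_{N'}$ are star-shaped about $0$, and the claim holds.

Otherwise, let $i$ be the first coordinate read, and project $E$ onto it. The fiber over $v_i=s$ is a closed set $E_s\subseteq[0,1]^{J\setminus\{i\}}$ that is decided with $N-1$ queries. The fiber of $E\cap\Sigma_{N'}$ is $E_s\cap\Sigma_{N'}$ if $s=0$, and $E_s\cap\Sigma_{N'-1}$ if $s>0$. The induction hypothesis applies in both cases, and (F1) concludes. ∎

### C.2 An obstruction to sparse weights

Assume $N_0>0$, as there is otherwise nothing to prove. With $\Lambda=\log_2(dn)\ge2$, this means $\sqrt n>7\Lambda$. By Bertrand's postulate there is an odd prime $p\in(\sqrt n/\Lambda,\,2\sqrt n/\Lambda]$. Set
$$k=\lfloor n/p\rfloor,\qquad\eta=(d-1)(p-1)/2.$$
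Let $P=(\mathbb Z/p)^k\subseteq S_n$ cyclically permute $k$ disjoint blocks of $p$ columns. It acts on $\mathbb R^{S_n}$ by $(gv)_{g'}=v_{g^{-1}g'}$. From now on, coefficients are in $\mathbb F_p$.

For a free $P$-space $Y$ and a character $\chi:P\to\mathbb Z/p$, let $\xi_\chi\in\check H^2(Y/P)$ be the first Chern class, modulo $p$, of the associated line bundle. It is additive in $\chi$ and natural under equivariant maps. Write $\xi_1,\dots,\xi_k$ for the classes of the coordinate characters. Call a compact metrizable free $P$-space **rich** if
$$\xi_i^{\eta+1}=0\ \text{ for all }i,\qquad(\xi_1\cdots\xi_k)^\eta\ne0 .$$

There is a rich set $\mathcal X\subseteq\Omega_{\rm dist}$. Indeed, (F4) gives $\xi^\eta\ne0$ and $\xi^{\eta+1}=0$ on the manifold $\mathrm{Conf}/(\mathbb Z/p)$. The class $\xi^\eta$ is nonzero on some cycle, hence on a compact subpolyhedron. Let each block of columns range over its own translate of the preimage of this subpolyhedron. Place the translates far apart, and fix the leftover columns at distinct points away from them. The Künneth formula shows that the resulting set is rich.

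**Lemma 7.** *Let $Y$ be rich. If $w:Y\to[0,\infty)^{S_n}$ is continuous, $P$-equivariant, never zero and takes its values in $\Sigma_N$, then $N\ge N_0$.*

*Proof.* We may assume $N\le dn$. For a subgroup $H\subseteq P$ of order $p^r$, let $Y_H$ be the set where the stabilizer of $w(y)$ is exactly $H$. It is $P$-invariant because $P$ is abelian. On $Y_H$, the support of $w$ is a union of at most $N/p^r$ cosets of $H$. Thus $Y_H$ is empty unless $r\le\bar r=\lfloor\log_pN\rfloor\le\Lambda$.

Let $K_H$ be the set of probability vectors in $\Sigma_N$ with stabilizer $H$. It has dimension at most $N/p^r-1$, and $P/H$ acts freely on it. Normalizing $w$ maps $Y_H$ equivariantly to $K_H$. If $\chi$ is trivial on $H$, the class $\xi_\chi$ on $Y_H/P$ is therefore pulled back from $K_H/(P/H)$. By (F3), any product of $q_r=\lceil N/(2p^r)\rceil$ such classes vanishes on $Y_H/P$.

The characters trivial on $H$ form a subspace of codimension $r$, so some $r$ coordinate characters span a complement. Expand a monomial with $r\eta+q_r$ factors among $\xi_1,\dots,\xi_k$ along this decomposition. Each resulting term contains either $q_r$ factors from characters trivial on $H$, or some $\xi_i^{\eta+1}$. The monomial thus vanishes on $Y_H/P$.

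Let $Y_r$ be the union of the sets $Y_H$ with $|H|=p^r$. These sets are disjoint. Each is closed in $Y_r$, being the subset where $H$ fixes $w$. So every monomial with $r\eta+q_r$ factors vanishes on $Y_r/P$.

The sets $Y_0,\dots,Y_{\bar r}$ cover $Y$, and $(\xi_1\cdots\xi_k)^\eta$ is a nonzero monomial with $k\eta$ factors. By (F2),
$$k\eta<\sum_{r=0}^{\bar r}(r\eta+q_r)\le\eta\Lambda^2+\frac{Np}{2(p-1)}+2\Lambda .$$
Substituting $2\eta=(d-1)(p-1)$ and $k\ge n/p-1$ gives
$$\frac N{d-1}>\frac{(p-1)^2}p\Big(\frac np-1-\Lambda^2\Big)-4\Lambda\ \ge\ n-\frac{2n}p-2p\Lambda^2-4\Lambda .$$
The three subtracted terms are at most $2\Lambda\sqrt n$, $4\Lambda\sqrt n$ and $\Lambda\sqrt n$ respectively. Hence $N\ge N_0$. ∎

### C.3 Proof of Theorem 3

By compactness, there is $\rho>0$ such that for every $X\in\mathcal X$, the $n!$ closed balls of radius $\rho$ around the points $g^{-1}X$ are disjoint. For $v\in\mathbb R^{S_n}$, define
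$$f_{X,v}(Z)=\sum_{g\in S_n}v_g\big(\rho-\|Z-g^{-1}X\|\big)_+,\qquad F(X,v)=\frac{Af_{X,v}(X)}\rho.\tag{3}$$
This function has four properties.

- It is continuous, by (S2).
- It satisfies $F(gX,gv)=F(X,v)$ for $g\in P$, by (S1) and the identity $f_{gX,gv}=f_{X,v}$.
- It satisfies $F(X,0)=0$ and $F(X,\mathbf 1)=1$, by (S3).
- A query to $f_{X,v}$ involves at most one coordinate of $v$. An algorithm for $A$ therefore computes $F(X,\cdot)$ by reading coordinates, at no greater cost.

Suppose that the algorithm is deterministic with cost $N$. Consider the compact free $P$-spaces
$$E=\{(X,v)\in\mathcal X\times[0,1]^{S_n}:F(X,v)\ge\tfrac12\},\qquad E'=\{(X,v)\in E:v\in\Sigma_N\}.$$
The projection $E\to\mathcal X$ shows that $\xi_i^{\eta+1}=0$ on $E/P$. The equivariant map $X\mapsto(X,\mathbf 1)$ shows that $(\xi_1\cdots\xi_k)^\eta\neq0$ there. So $E$ is rich.

Since $P$ acts freely on $\mathcal X$, the fiber of $E/P\to\mathcal X/P$ over the class of $X$ is homeomorphic to $\{v:F(X,v)\ge1/2\}$. Membership in this closed set is decided with $N$ queries. By Lemma 1 and (F1), the restriction $\check H^*(E/P)\to\check H^*(E'/P)$ is bijective. So $E'$ is rich as well.

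The map $(X,v)\mapsto v$ never vanishes on $E'$, because $F(X,0)=0$. Lemma 7 gives $N\ge N_0$. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 5

We keep $\mathcal X$ and the function $F$ of (3), and assume that no coordinate is read twice. In each case we construct sparse weights on $\mathcal X$ and apply Lemma 7.

**General symmetrizers.** For each $X$, some run on $v=0$ reads a set $Q_0(X)$ of at most $R$ coordinates. Since every run is correct, $F(X,v)=0$ whenever $v$ vanishes on $Q_0(X)$. Choose these sets on representatives of the $P$-orbits and extend them equivariantly. Likewise, there is a set $Q_1(X)$ of size at most $R$ such that $F(X,v)=1$ whenever $v$ equals $1$ on it.

Choose $\delta>0$ such that $|F(X,v)-F(X',v)|<1$ for all $v\in\{0,1\}^{S_n}$ whenever $\|X-X'\|<\delta$. For such a pair, $Q_0(X')$ meets $Q_1(X)$. Otherwise the indicator of $Q_1(X)$ would give the values $1$ and $0$.

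Take a finite $P$-invariant $\delta/2$-net of $\mathcal X$. Let $a(X)$ be the average of the indicator vectors of the sets $Q_0(X')$ over this net, with weights proportional to $(\delta-\|X-X'\|)_+$. The map $a$ is continuous and equivariant, and
$$\sum_ga_g(X)\le R,\qquad\sum_{g\in Q_1(X)}a_g(X)\ge1 .$$
Hence $\max_ga_g\ge1/R$. The weights $w_g=(a_g-\frac1{2R})_+$ are never all zero, and at most $2R^2$ of them are positive. Thus $2R^2\ge N_0$.

**Means.** Now $F(X,\cdot)$ is nondecreasing and $F(X,v+c\mathbf 1)=F(X,v)+c$. Let $v$ be uniform on $[0,1]^{S_n}$. Each level set of $F(X,\cdot)$ meets each line parallel to $\mathbf 1$ only once, so it has measure zero. Since the cube is connected, $F(X,v)$ has a unique median $\mu(X)$, and $\mu$ is continuous by uniform continuity of $F$.

Let $\varphi(v)=\mathbb 1\{F(X,v)>\mu(X)\}$. Let $I_g(X)$ be the probability that $\varphi$ changes when $v_g$ is resampled. The vector $I(X)$ is equivariant, and it is continuous by dominated convergence.

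We first bound its sum. Given the other coordinates, $\varphi$ is a threshold function of $v_g$, with some threshold $\tau\in[0,1]$. Resampling changes it with probability $2\tau(1-\tau)$, and its covariance with $v_g$ is $\tau(1-\tau)/2$. Hence
$$I_g=4\,\mathbb E\big[(\varphi-\tfrac12)(v_g-\tfrac12)\big].$$
Let $S$ be the sum of $v_g-\frac12$ over the coordinates that the algorithm reads. It is a stopped martingale, so $\mathbb ES^2\le R/12$. Given the seed and the answers, $\varphi$ is determined and the unread coordinates are uniform. Therefore
$$\sum_gI_g=4\,\mathbb E[(\varphi-\tfrac12)S]\le\sqrt{R/3}.$$

Next we bound the largest $I_g$, by the hybrid argument of O'Donnell et al. (2005). Let $g_1,\dots,g_T$ be the coordinates read on input $v$, and let $v'$ be an independent copy of $v$. Let $v^t$ agree with $v$ on $g_{t+1},\dots,g_T$ and with $v'$ elsewhere. Then $\varphi(v^0)=\varphi(v)$ and $v^T=v'$.

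Condition on the seed and the first $t-1$ answers. These determine whether a $t$-th query is made, and its index $g_t$. If it is made, the remaining answers are fresh uniform variables, so $v^{t-1}$ is uniform on the cube. Moreover, $v^t$ is obtained from it by resampling coordinate $g_t$. Summing over $t$ gives
$$\tfrac12=\mathbb P(\varphi(v)\ne\varphi(v'))\le\sum_g\mathbb P(g\text{ is read})\,I_g\le R\max_gI_g .$$
The weights $w_g=(I_g-\frac1{4R})_+$ are thus never all zero, and at most $4R\sqrt{R/3}\le3R^{3/2}$ of them are positive. So $3R^{3/2}\ge N_0$.

**Linear symmetrizers.** Here $F(X,v)=\sum_ga_g(X)v_g$, where $a$ is continuous, equivariant and sums to $1$. Every correct run reads the whole support of $a(X)$. Taking $w_g=|a_g|$ gives $R\ge N_0$. ∎

### D.2 Proof of Proposition 1

The value $Af(X)$ of a mean depends only on the restriction of $f$ to the orbit of $X$. Indeed, suppose that $f=f'$ on that orbit. The invariant function $h(Z)=\max_g|f-f'|(gZ)$ vanishes at $X$, and $f'-h\le f\le f'+h$.

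For a subset $T$ of the orbit, we may thus write $F_X(T)$ for the output on any backbone that equals the indicator of $T$ on the orbit. This set function is nondecreasing. It equals $0$ on the empty set and $1$ on the whole orbit.

A *state of size $a+b$* consists of a cloud $X$, a threshold $\theta$, a subset $T$ of the orbit and an orbit point $y\notin T$. It also has disjoint blocks $B_1,\dots,B_a$ of orbit points outside $T\cup\{y\}$, and disjoint blocks $D_1,\dots,D_b$ inside $T$. We require, for all $l$,
$$F_X(T)<\theta<F_X(T\cup\{y\}),\qquad F_X(T\cup B_l)>\theta,\qquad F_X\big((T\cup\{y\})\setminus D_l\big)<\theta.\tag{4}$$

Start from a cloud made of $\lfloor n/2\rfloor$ coincident pairs at distinct locations, plus one separate point if $n$ is odd. Adding orbit points one at a time must increase $F_X$ at some step, which gives a state of size $0$. We show that splitting one pair increases the size by one.

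Replace a pair $(z,z)$ by $(z+\rho u,z-\rho u)$, where $\rho>0$ is small and $u$ lies on a unit circle centered at $0$ in $\mathbb R^d$. Call the new cloud $X_u$. Each old orbit point $y'$ splits into two new ones, $y'_+(u)$ and $y'_-(u)=y'_+(-u)$. Lift every set by keeping both halves of each of its points. For small $\rho$, the lifted sets satisfy (4) for all $u$. This follows from the continuity of $Af$ at $X$, applied to backbones that are constant near each old orbit point.

The function $\gamma(u)=F_{X_u}(T\cup\{y_+(u)\})$ is continuous by (S2). The clouds $X_u$ and $X_{-u}$ have the same orbit, so $\gamma(-u)=F_{X_u}(T\cup\{y_-(u)\})$. By the intermediate value theorem, some $u$ satisfies $\gamma(u)=\gamma(-u)$. Fix it, and move $\theta$ slightly so that $\theta\ne\gamma(u)$ while (4) still holds. There are two cases.

- If $\gamma(u)<\theta$, replace $T$ by $T\cup\{y_+\}$ and $y$ by $y_-$, and add the block $D_{b+1}=\{y_+\}$. The inequalities for the blocks $B_l$ persist by monotonicity, and those for the old blocks $D_l$ are unchanged.
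- If $\gamma(u)>\theta$, keep $T$, replace $y$ by $y_+$, and add the block $B_{a+1}=\{y_-\}$. The inequalities for the blocks $D_l$ persist by monotonicity, and those for the old blocks $B_l$ are unchanged.

After all pairs are split, $a+b=\lfloor n/2\rfloor$. Realize subsets of the final orbit by bumps with disjoint supports. On input $T$, switching on any one of the disjoint blocks $B_1,\dots,B_a,\{y\}$ changes the output, so every correct run queries a bump of each. In the same way, every run on input $T\cup\{y\}$ makes at least $b+1$ queries. The cost is at least $\max(a,b)+1>n/4$. ∎
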